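# An exact and nearly orthogonal decomposition for sparse indefinite Newton's equation

Claude

*Autonomous unpublished manuscript*

**Abstract**
Newton-type methods for nonconvex problems often replace the spectral decomposition of the Hessian matrix $A$ with a symmetric indefinite factorization, whose negative pivots are then reversed. The guarantees on the resulting directions depend on the conditioning of the factor, which the usual pivoting rules do not keep small. We prove that, in exact arithmetic, the factor can be made nearly orthogonal at little extra cost. Suppose that a balanced separator tree of width $w$ is given for the $n\times n$ matrix $A$, as for banded matrices and matrices of bounded treewidth. For any fixed $\varepsilon>0$, a finite deterministic algorithm computes an exact decomposition $A=XDX^T$, with $D$ diagonal and all the singular values of $X$ in $[e^{-\varepsilon},e^{\varepsilon}]$. It takes $O(nw^2\ell^3\log^2\ell)$ operations, where $\ell=2+\log\min\{n,1+\log\kappa\}$ and $\kappa$ is the condition number of $A$. The factor is kept in product form, and is applied or inverted in $O(nw\ell^2\log\ell)$ operations. The decomposition yields all the eigenvalues, the matrix $|A|$, a direction of most negative curvature and a nearly optimal trust-region step, with relative losses $O(\varepsilon)$. We also show that, already for tridiagonal matrices, approximating $|A|$ within a constant factor may require off-diagonal blocks of rank $\Omega(\log\kappa)$. Hence no choice of $1\times1$ and $2\times2$ pivots in the natural order gives such an approximation.

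**Keywords** Large scale optimization · Modified Newton method · Symmetric indefinite decomposition · Matrix absolute value · Gradient-related directions

## 1 Introduction

Consider the problem of minimizing a twice continuously differentiable and possibly nonconvex function $f:\mathbb R^n\to\mathbb R$, with $n$ large. At the iterate $x_h$, a Newton-type method derives its search direction from the equation

$$Ap=-g,\qquad A=\nabla^2f(x_h),\quad g=\nabla f(x_h). \tag{1.1}$$

When $A$ is indefinite, the solution of (1.1) may point uphill. A spectral decomposition of $A$ would supply all the usual remedies:

- The direction $-|A|^{-1}g$ of Greenstadt [16], where $|A|=(A^2)^{1/2}$;
- A direction of most negative curvature;
- A change of variables which makes the trust-region subproblem diagonal.

On large sparse problems it is customary to use instead a factorization $A=SBS^T$, where $S$ is a permuted unit triangular matrix and $B$ has $1\times1$ and $2\times2$ diagonal blocks [4]. This substitution underlies the directions of Moré and Sorensen [19], the modified Cholesky algorithm in [7] and the absolute-value norm in [15].

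Caliciotti, Fasano, Potra and Roma [6] apply the Bunch and Kaufman factorization to the tridiagonal Lanczos matrix. Their *Reverse–Scheme* expands the Newton direction along the vectors provided by the factorization, and reverses the uphill terms. With $1\times1$ pivots, this amounts to replacing $SBS^T$ with $S|B|S^T$. They modify the pivoting test in order to control the resulting direction, and suggest tuning it further. Negative curvature directions are obtained from the same factors in [11].

The guarantees which relate these constructions to their spectral counterparts deteriorate with the condition number of $S$. The Bunch and Kaufman rule does not bound the entries of $S$. Stronger rules do [1], but the resulting bound on the condition number is exponential in $n$ [7], and their interchanges may destroy sparsity. Here we ask whether a decomposition can be exact, cheap and almost as well conditioned as the spectral one. For a nonsingular matrix $X$ we call

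$$\mu(X)=\log\max\{\|X\|,\|X^{-1}\|\}$$

the *distortion* of $X$.

**Definition 1.1** An *$\varepsilon$-diagonalization* of the symmetric matrix $A$ is an identity $A=XDX^T$, with $D$ diagonal and $\mu(X)\le\varepsilon$.

The tolerance only concerns the orthogonality of $X$. In particular, the decomposition solves (1.1) exactly and gives the exact inertia of $A$.

Our main result is Theorem 3.5, which holds in exact arithmetic. Suppose a balanced separator tree of width $w$ is given, so that the standard bound for a Cholesky factorization is $O(nw^2)$. For fixed $\varepsilon$, we compute an $\varepsilon$-diagonalization within this bound multiplied by a polynomial in $\min\{\log n,\log\log\kappa\}$. Thus the cost is linear in $n$ for given $w$ and $\kappa$, and it is nearly linear in $n$ uniformly in $\kappa$. For nested dissection of regular grids, we obtain the usual Cholesky bound multiplied by $1+\log\kappa$.

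Two lines of work are closest to ours. Fürer, Hoppen and Trevisan [12] diagonalize a matrix of treewidth $w$ by an exact congruence in $O(nw^2)$ operations (see also [23]), with no control on conditioning. On the other hand, the divide and conquer eigensolver [8], accelerated by the fast multipole method, gives an implicit eigenvector matrix in nearly linear time for tridiagonal and rank structured matrices [17,20,24]. Its error is measured relative to $\|A\|$. To resolve the smallest eigenvalues the tolerance must be below $1/\kappa$, so that the cost bounds contain a factor $\log\kappa$ besides logarithms of $n$, and the decomposition is not exact. For the eigenvalues alone of a tridiagonal matrix, a doubly logarithmic dependence on the accuracy is known [3], again with additional logarithms of $n$. Decompositions with a well conditioned factor are called rank revealing in [9]. We are not aware of an earlier method which computes one for every banded symmetric matrix with the bounds above.

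We keep the divide and conquer framework, and add two ingredients. First, the deflation of close eigenvalues [5,8,13] becomes an *exact* operation if the variables may be slightly rescaled. Second, the variables which survive this deflation are spread over many orders of magnitude. They can then be eliminated by decreasing magnitude, with small multipliers and small fronts.

Section 2 collects the preliminaries. In Sect. 3 we construct the decomposition and derive search directions from it. Section 4 proves a lower bound, which applies to pivoting in the natural order and to rational approximations of $|A|$. Section 5 contains the conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector and $\log$ is the natural logarithm. For $A\ne0$, $\kappa=\kappa(A)$ is the ratio between the largest and the smallest *nonzero* singular value. An *operation* is an exact arithmetic operation, square root or comparison. A *product with $X$* is the product of a vector by any of $X$, $X^T$, $X^{-1}$, $X^{-T}$.

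## 2 Preliminaries

Here we describe the sparsity patterns we consider, and recall some properties of congruences.

### 2.1 Basics of separator trees

A *separator tree* for $A$ is a rooted tree, with at most two children per node, whose nodes $t$ carry disjoint and possibly empty sets $J_t$ with union $\{1,\dots,n\}$. We require that $a_{ij}\neq0$ only if the nodes containing $i$ and $j$ coincide, or one is an ancestor of the other.

Let $V_t$ be the union of the sets in the subtree rooted at $t$; we assume $V_t\neq\emptyset$. Let $\partial_t$ be the set of indices $j\notin V_t$ such that $a_{ij}\ne0$ for some $i\in V_t$. If $s$ is a child of $t$, then $\partial_s\subseteq J_t\cup\partial_t$. We set

$$w_t=\max\{1,|J_t|+|\partial_t|\},$$

and call $\max_tw_t$ the *width* of the tree. The tree is *balanced* if $|V_s|\le\frac23|V_t|$ whenever $s$ is a grandchild of $t$.

**Assumption 2.1** The nonzero symmetric matrix $A\in\mathbb R^{n\times n}$ is given together with a balanced separator tree and its sets $J_t$, $\partial_t$.

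For a matrix of half-bandwidth $b\geq1$, repeated bisection gives a balanced tree of width at most $3b$. Nested dissection [14] of square and cubic grids gives $w_t=O(|V_t|^{1/2})$ and $w_t=O(|V_t|^{2/3})$, respectively.

If the graph of $A$ has treewidth less than $b$, then a balanced tree of width at most $7b$ exists. Indeed, for any nonnegative vertex weights, any subgraph can be split by at most $b$ vertices into two nonadjacent parts, each with at most $2/3$ of the weight (see [21]). At even depths we split $V_t$ with unit weights. At odd depths we split $V_t\cup\partial_t$ with unit weights on $\partial_t$ only, and intersect the separator and the two parts with $V_t$. We stop when $|V_t|\le b$. By induction, $|\partial_t|\le5b$ at even depths and $|\partial_t|\le6b$ at odd depths.

### 2.2 Basics of well conditioned congruences

The distortion vanishes on orthogonal matrices, and satisfies

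$$\mu(XY)\le\mu(X)+\mu(Y),\qquad\mu(X\oplus Y)=\max\{\mu(X),\mu(Y)\}.$$

We use the following classical facts on symmetric matrices (see [18]).

- *Ostrowski's theorem.* If $A=XBX^T$ with $X$ nonsingular, and eigenvalues are ordered increasingly, then $\lambda_i(A)=\theta_i\lambda_i(B)$ with $\|X^{-1}\|^{-2}\le\theta_i\le\|X\|^2$.
- *Interlacing.* For any $\tau\geq0$, a matrix has at least as many eigenvalues of modulus larger than $\tau$ as any of its principal submatrices. A perturbation of rank $r$ changes the number of eigenvalues in an interval by at most $r$.
- *Monotonicity of the square root.* If $0\preceq B\preceq C$, then $B^{1/2}\preceq C^{1/2}$.

The next estimate is of a known type (see [22]); we include its short proof.

**Proposition 2.2** *Let $A=XDX^T$, with $D$ diagonal and $X$ nonsingular, and let $c=\|X\|\|X^{-1}\|$. Then*

$$c^{-1}|A|\preceq X|D|X^T\preceq c|A|.$$

*Proof* Set $M=X|D|X^T$ and $G=(XX^T)^{-1}$. Then $MGM=XD^2X^T=AGA$. The eigenvalues of $G$ lie in $[\|X\|^{-2},\|X^{-1}\|^2]$, so that $c^{-2}A^2\preceq M^2\preceq c^2A^2$. It suffices to take square roots. ∎

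## 3 Our proposal

We first give three procedures: one for small dense matrices, one for deflation, and one for bordered diagonal matrices. Then we combine them along the separator tree.

### 3.1 Small dense matrices

A spectral decomposition cannot in general be computed in finitely many operations. We need a substitute whose cost does not depend on conditioning.

**Lemma 3.1** *Let $H$ be symmetric of order $k$, and let $0<\delta\le1$. A $\delta$-diagonalization of $H$, with $X$ and $X^{-1}$ given explicitly, can be computed in $O(k^3+k^2\log(1/\delta))$ operations.*

*Proof* We reduce $H$ orthogonally to a tridiagonal matrix $T$, in $O(k^3)$ operations. It then suffices to show how to decouple one variable with distortion at most $\delta/k$, leaving a tridiagonal matrix, in $O(k^2+k\log(1/\delta))$ operations. We may assume $T\ne0$.

Set $\theta=\delta/(2k^2)$. The definiteness of $sI\pm T$ can be tested in $O(k)$ operations. Hence $O(\log(k/\theta))$ bisection steps on $[0,2\|T\|_F]$ give a number $s$ such that, possibly after replacing $T$ with $-T$,

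$$B=sI-T\succ0,\qquad\lambda_{\min}(B)\le\theta s.$$

We compute $B^{-1}$ in $O(k^2)$ operations. Let $B^{-1}e_j$ be a column of largest norm, and let $z$ be this column normalized. Then

$$\|Tz-sz\|=\|B^{-1}e_j\|^{-1}\le\sqrt k\,\theta s\le\frac{\delta s}{2k}. \tag{3.1}$$

Suppose $j>1$. Let $B_1$ be the leading block of $B$ of order $j-1$, and let $B_1=G\hat R$ be its QR factorization by adjacent plane rotations, so that $G$ is upper Hessenberg. Then $G^TB_1G=\hat RG$ is tridiagonal, and only the last two entries of $G^Te_{j-1}$ can be nonzero. Moreover, the first $j-1$ entries of $z$ form a multiple of $B_1^{-1}e_{j-1}$, and

$$G^TB_1^{-1}e_{j-1}=\hat R^{-T}e_{j-1}$$

is a multiple of $e_{j-1}$. We treat the block which follows index $j$, if any, in the same way with the order of the indices reversed.

After these rotations, $T$ is tridiagonal outside the principal block with indices $j-2,\dots,j+2$, and $z$ is supported on $j-1,j,j+1$. At most two rotations on the latter indices map $z$ to $\pm e_j$ and preserve this structure. We now eliminate variable $j$. By (3.1) the pivot is at least $s/2$, and the vector of multipliers has norm at most $\delta/k$. Thus the elimination has distortion at most $\delta/k$.

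The remaining matrix is tridiagonal outside a block of at most four consecutive indices. Two rotations reduce the first column of this block, and move the block down by one position. Hence $O(k)$ rotations restore the tridiagonal form. Altogether we used $O(k)$ rotations and one elimination, which are accumulated in $X$ and $X^{-1}$ in $O(k^2)$ operations. ∎

### 3.2 Exact deflation

In the next lemma, $U$ represents the coupling between the variables of $D$ and $r$ other variables. When $D$ is written as $XD'X^T$, this coupling becomes $X^{-1}U$.

**Lemma 3.2** *Let $D$ be diagonal of order $m\geq 1$, let $U\in\mathbb R^{m\times r}$ with $r\ge1$, and let $0<\delta\le1/16$. In $O(m(r^2+\log m))$ operations we can compute a $\delta$-diagonalization $D=XD'X^T$, the matrix $X^{-1}U$ and a set of* active *indices, such that:*

- *The rows of $X^{-1}U$ which are not active vanish, and a product with $X$ takes $O(mr)$ operations;*
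- *If $d_1,d_2,\dots$ are the active entries of $D'$, ordered by nonincreasing modulus, and $R$ is an integer with $R\geq 6r\delta^{-1}\log(1/\delta)$, then*

$$|d_{i+R}|<\delta|d_i|\qquad\text{whenever }d_{i+R}\text{ exists.} \tag{3.2}$$

*Proof* We sort the entries of $D$ and form groups. For each sign, we take the remaining entry $d$ of largest modulus as a *leader*. We group with it all the remaining entries of that sign with modulus at least $|d|/(1+\delta)$, and repeat. The zero entries form one more group.

An entry $d'$ in the group of $d$ equals $\sqrt{d'/d}\cdot d\cdot\sqrt{d'/d}$. Thus a diagonal congruence of distortion at most $\delta$ turns each group into a multiple of the identity, which orthogonal transformations leave unchanged. In each group with more than $r$ members, we apply a Householder QR factorization to the corresponding rescaled rows of $U$. This leaves at most $r$ possibly nonzero rows in every group, and we declare them active. The operation counts follow.

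Distinct leaders of the same sign have a ratio larger than $1+\delta$. Hence, for $\tau>0$, the number of active entries with modulus in $[\delta\tau,\tau]$ is at most

$$2r\left(1+\frac{\log(1/\delta)}{\log(1+\delta)}\right)\le R.$$

There are also at most $r\le R$ active zeros. If (3.2) failed, the $R+1$ entries $d_i,\dots,d_{i+R}$ would contradict one of these two bounds. ∎

### 3.3 Bordered diagonal matrices

Many variables may survive the deflation when the matrix is ill conditioned. The next result shows that, under (3.2), only $O(R)$ of them have to be treated together.

**Proposition 3.3** *Let*

$$H=\begin{pmatrix}C&U^T\\U&D\end{pmatrix},\qquad D=\operatorname{diag}(d_1,\dots,d_m),\quad|d_1|\ge\dots\ge|d_m|,$$

*with $C$ symmetric of order $r$. Assume that (3.2) holds, with $0<\delta\le1/16$ and an integer $R\ge\max\{r,1\}$. Then a $4\delta$-diagonalization of $H$ can be computed in*

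$$O\Big((m+r)R\,\big[R+\log((m+r)/\delta)\big]\Big)$$

*operations. The storage for its factor $X$ and the cost of a product with $X$ are $O((m+r)R)$.*

*Proof* If $m=0$ we use Lemma 3.1. Otherwise we divide the indices of $D$ into $N=\lceil m/R\rceil$ consecutive blocks of length $R$, the last one possibly shorter. Let $D_j$, $U_j$ and $x_j$ be the entries, rows and variables of block $j$, and let $a\in\mathbb R^r$ be the variables of $C$. With $\tau_j=\|D_j\|$, relation (3.2) gives

$$\tau_{j+1}<\delta\tau_j,\qquad1\le j<N. \tag{3.3}$$

*Step 1: an orthogonal sweep from the small entries to the large ones.* We start with an empty matrix $F_{N+1}$ and an empty vector $c_{N+1}$. For $j=N,\dots,1$ we compute a QR factorization and define new variables by

$$\begin{pmatrix}U_j\\F_{j+1}\end{pmatrix}=Q_j\begin{pmatrix}F_j\\0\end{pmatrix},\qquad\begin{pmatrix}x_j\\c_{j+1}\end{pmatrix}=Q_j\begin{pmatrix}c_j\\v_j\end{pmatrix}. \tag{3.4}$$

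Here $F_j$ and $c_j$ consist of the first $r$ rows, or of all the rows if there are fewer. Thus $\dim c_j\le r$ and $\dim v_j\le R$. The map $(x_j,\dots,x_N)\mapsto(c_j,v_j,\dots,v_N)$ is orthogonal, and

$$\sum_{i\ge j}U_i^Tx_i=F_j^Tc_j.$$

Set $y_0=(a,c_1)$, and let $H_0$ represent $H$ in the variables $\xi=(y_0,v_1,\dots,v_N)$. We write $v_{>j}=(v_{j+1},\dots,v_N)$.

Suppose $\xi$ is supported on $v_i,\dots,v_N$. Then $a=0$ and $U^Tx=F_1^Tc_1=0$, and (3.4) gives $x_1=\dots=x_{i-1}=0$. Therefore

$$\|H_0\xi\|=\|Dx\|\le\tau_i\|\xi\|. \tag{3.5}$$

*Step 2: an elimination sweep in the opposite direction.* Starting from $Y_0=I$, we construct for $j=1,\dots,N$ a change of variables

$$Y_j\xi=(b_1,\dots,b_j,y_j,v_{>j})$$

such that

$$H_0=Y_j^T(\Lambda_1\oplus\dots\oplus\Lambda_j\oplus H_j)Y_j. \tag{3.6}$$

The matrices $\Lambda_i$ are diagonal, and $H_j$ acts on $(y_j,v_{>j})$.

At stage $j$ we apply Lemma 3.1, with tolerance $\delta/N$, to the principal block of $H_{j-1}$ associated with $(y_{j-1},v_j)$. Let $X_j$ be the resulting factor. After a permutation, we split the new variables as

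$$\begin{pmatrix}\beta_j\\y_j\end{pmatrix}=X_j^T\begin{pmatrix}y_{j-1}\\v_j\end{pmatrix}. \tag{3.7}$$

For $j<N$, the variables $\beta_j$ correspond to the diagonal entries of modulus larger than $\tau_{j+1}/\delta$, which form $\Lambda_j$. The terms of the quadratic form which contain $\beta_j$ can be written as

$$\beta_j^T\Lambda_j\beta_j+2\sum_{i>j}\beta_j^TK_{j,i}v_i.$$

We complete the square by setting

$$b_j=\beta_j+\sum_{i>j}\Lambda_j^{-1}K_{j,i}v_i, \tag{3.8}$$

and obtain (3.6). For $j=N$ we put all the diagonal entries in $\Lambda_N$, so that $b_N=\beta_N$ and $y_N$ is empty. Then (3.6) is a diagonalization of $H_0$.

*Step 3: the distortion.* We prove by induction that

$$\mu(Y_j)\le4\delta. \tag{3.9}$$

We first note a consequence of (3.9). Let $\xi$ be supported on $v_i,\dots,v_N$, with $i>j$. By (3.7), $y_j$ only depends on $y_0,v_1,\dots,v_j$, so that it vanishes. By (3.6), the vector $H_j(0,v_{>j})$ is then a subvector of $Y_j^{-T}H_0\xi$. Hence (3.5) and (3.9) imply

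$$\|H_j(0,v_{>j})\|\le e^{4\delta}\tau_i\|v_{>j}\|. \tag{3.10}$$

Relation (3.9) is trivial for $j=0$. Assume it holds up to $j-1$. For $q\le j$ and $i>q$, the matrix $K_{q,i}$ consists of some rows of $X_q^{-1}$ times a block of the columns of $H_{q-1}$ associated with $v_i$. By (3.10) at stage $q-1$,

$$\|K_{q,i}\|\le e^{5\delta}\tau_i\le\tfrac32\tau_i.$$

If $\tau_{q+1}=0$ this block vanishes. Otherwise $\|\Lambda_q^{-1}\|\le\delta/\tau_{q+1}$. In both cases (3.3) gives

$$\|\Lambda_q^{-1}K_{q,i}\|\le\tfrac32\delta^{\,i-q}. \tag{3.11}$$

By (3.7) and (3.8) we have $Y_j=Z_j+W_j$. Here $Z_j$ is the map $\xi\mapsto(\beta_1,\dots,\beta_j,y_j,v_{>j})$, and the nonzero blocks of $W_j$ are those in (3.11). The map $Z_j$ is a product of at most $N$ maps of distortion at most $\delta/N$, so that $\mu(Z_j)\le\delta$. Summing (3.11) over the block diagonals of $W_j$ we get

$$\|W_j\|\le\tfrac32\sum_{k\ge1}\delta^k\le2\delta.$$

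The singular values of $Y_j$ thus lie in $[e^{-\delta}-2\delta,e^{\delta}+2\delta]$. For $\delta\le1/16$ this interval is contained in $[e^{-4\delta},e^{4\delta}]$, which proves (3.9).

*Step 4: the number of postponed variables.* Let $1\le j<N$. The block of $H_j$ associated with $y_j$ is diagonal, with norm at most $\tau_{j+1}/\delta$. By (3.10) and (3.3),

$$\|H_j\|\le\tau_{j+1}/\delta+3\tau_{j+1}\le2\tau_j.$$

By (3.6), (3.9) and Ostrowski's theorem, $H$ has at least $\dim y_j+\dim v_{>j}$ eigenvalues of modulus at most $2e^{8\delta}\tau_j\le4\tau_j$.

For $j>2$, the entries in the first $j-2$ blocks of $D$ have modulus at least $\tau_{j-1}>4\tau_j$. By interlacing, $H$ has at least $(j-2)R$ eigenvalues of modulus larger than $4\tau_j$, and this is trivially true also for $j\leq 2$. Therefore

$$\dim y_j+\dim v_{>j}\le m+r-(j-2)R.$$

Since $\dim v_{>j}=m-jR-\dim c_{j+1}\ge m-jR-r$, we conclude that

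$$\dim y_j\le2R+2r\le4R. \tag{3.12}$$

*Step 5: the cost.* We never form the matrices $H_j$, but use their quasiseparable structure (see [10]). We can write

$$\sum_{i\ge j}x_i^TD_ix_i=c_j^TE_jc_j+2c_j^Tu_j+\psi_j, \tag{3.13}$$

where the vector $u_j$ is linear, and the scalar $\psi_j$ is quadratic, in $(v_j,\dots,v_N)$. Note that $\dim u_j\le r$. The left-hand side of (3.13) also equals

$$x_j^TD_jx_j+c_{j+1}^TE_{j+1}c_{j+1}+2c_{j+1}^Tu_{j+1}+\psi_{j+1}.$$

Substituting (3.4), we obtain $E_j$ and the coefficients of two recurrences

$$u_j=\mathcal L_j(v_j,u_{j+1}),\qquad\psi_j=\mathcal Q_j(v_j,u_{j+1})+\psi_{j+1}, \tag{3.14}$$

with $\mathcal L_j$ linear and $\mathcal Q_j$ quadratic. They start from an empty $u_{N+1}$ and $\psi_{N+1}=0$.

We claim that the quadratic form of $H_j$ equals $\Phi_j(y_j,u_{j+1})+\psi_{j+1}$, for an explicitly known quadratic form $\Phi_j$. This holds for $j=0$, with

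$$\Phi_0=a^TCa+2a^TF_1^Tc_1+c_1^TE_1c_1+2c_1^Tu_1.$$

At stage $j$, substituting (3.14) in $\Phi_{j-1}+\psi_j$ gives $\psi_{j+1}$ plus an explicit form in $(y_{j-1},v_j,u_{j+1})$. Setting $u_{j+1}=0$ in the latter, we read the block to be diagonalized. After (3.7), the sum in (3.8) equals $P_ju_{j+1}$ for an explicit matrix $P_j$. Completing the square then gives $\Phi_j$, which proves the claim.

By (3.12), all the matrices handled at one stage have order $O(\bar R)$, where $\bar R=\min\{R,m+r\}$. Each stage of the two sweeps thus takes $O(\bar R^3+\bar R^2\log(N/\delta))$ operations. Since $N\bar R\le2(m+r)$, the stated operation count follows.

To apply $Y_N$, we compute $u_N,\dots,u_1$ from (3.14), and then use (3.7) and (3.8). To apply $Y_N^{-1}$, we compute for $j=N,\dots,1$ first $\beta_j=b_j-P_ju_{j+1}$, then $(y_{j-1},v_j)$ from (3.7), and then $u_j$. Together with (3.4), each procedure consists of $O(N)$ products by matrices of order $O(\bar R)$. Transposing these products and reversing their order applies the transposed maps. This proves the last assertion. ∎

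### 3.4 The overall decomposition

Each node $t$ of the tree receives a tolerance $0<\delta_t\le1/16$, and an integer $R_t$ between $6w_t\delta_t^{-1}\log(1/\delta_t)$ and twice this value. Given $0<\varepsilon\le1$, we require that

$$\sum_{t\in\pi}5\delta_t\le\varepsilon\qquad\text{for every path }\pi\text{ from the root to a leaf.} \tag{3.15}$$

Each node returns a diagonalization $A[V_t,V_t]=X_tD_tX_t^T$ and a set of active variables. It also returns the active rows of $X_t^{-1}A[V_t,\partial_t]$, whose other rows vanish.

> **Diagonalization scheme**
>
> **Data:** The matrix $A$, a separator tree, and tolerances satisfying (3.15).
>
> **Do** for each node $t$, children before parents:
>
> 1. Collect the active variables of the children, with their diagonal entries and their coupling to $J_t\cup\partial_t$.
> 2. Apply Lemma 3.2 to these variables, with tolerance $\delta_t$.
> 3. Border the surviving variables with those in $J_t$. Apply Proposition 3.3 to the resulting matrix, with parameters $\delta_t$ and $R_t$.
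> 4. Apply the inverse of the factor found in item 3 to the $|\partial_t|$ columns which couple these variables to $\partial_t$. Declare all these variables active.
>
> **End Do**

Operations on empty sets are skipped. If $J_t\cup\partial_t$ is empty, no variable remains active. We denote by $m_t$ the number of active variables returned by $t$. We also set $n_t=|J_t|+\sum_sm_s$, the sum being over the children of $t$, so that $m_t\le n_t\le|V_t|$.

**Proposition 3.4** *Let Assumption 2.1 and (3.15) hold, with $0<\varepsilon\le1$, and set $L=1+\log\kappa$. The scheme computes an $\varepsilon$-diagonalization of $A$. Node $t$ takes $O(n_tR_t[R_t+\log(1+n_t)])$ operations, and contributes $O(n_tR_t)$ to the storage and to the cost of a product with $X$. Moreover,*

$$m_t=O(w_tL/\delta_t). \tag{3.16}$$

*Proof* The variables of two siblings are not coupled. A variable which is not active is coupled to no other variable, and is never modified again. Hence item 3 completes a diagonalization of $A[V_t,V_t]$, and item 4 gives the required rows. Items 2 and 3 add at most $5\delta_t$ to the largest distortion of the children. By (3.15), we have $\mu(X_t)\le\varepsilon$ at every node. The costs follow from Lemma 3.2 and Proposition 3.3, since $w_t\le R_t$ and $\log(1/\delta_t)\le R_t$.

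To prove (3.16), set $V=V_t\setminus J_t$, and let $\sigma$ be the smallest nonzero singular value of $A$. Deleting the coupling between $V$ and its complement is a perturbation of rank at most $2w_t$. Since $A$ has no eigenvalue in $(-\sigma,0)$ or in $(0,\sigma)$, the matrix $A[V,V]$ has at most $4w_t$ eigenvalues in these intervals.

The children provide a diagonalization of $A[V,V]$ with distortion at most $1$. By Ostrowski's theorem, all its diagonal entries have modulus at most $e^2\|A\|$, and at most $4w_t$ nonzero entries have modulus below $e^{-2}\sigma$.

Now consider the groups formed in item 2. Those whose leader has modulus below $e^{-2}\sigma$ contain at most $4w_t$ variables in all, and the zero group leaves at most $w_t$. The number of the other groups is at most

$$2\left(1+\frac{4+\log\kappa}{\log(1+\delta_t)}\right)=O(L/\delta_t),$$

and each of them leaves at most $w_t$ variables. Adding $|J_t|\le w_t$ gives (3.16). ∎

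By (3.16), once a subtree has many more than $w_tL/\delta_t$ variables, almost all of them are already deflated. In a tree of bounded width, this confines most of the work to about $\log L$ levels.

**Theorem 3.5** *Let Assumption 2.1 hold, let $0<\varepsilon\le1$ and set $L=1+\log\kappa$.*

*(a) Let the tree have width $w$, and let an integer $\ell\ge1+\log(\min\{n,L\}/\varepsilon)$ be given. Then an $\varepsilon$-diagonalization $A=XDX^T$ can be computed in*

$$O\big(nw^2\,\ell^3\varepsilon^{-2}\log^2(2\ell/\varepsilon)\big)$$

*operations. The storage for $X$ and the cost of a product with $X$ are*

$$O\big(nw\,\ell^2\varepsilon^{-1}\log(2\ell/\varepsilon)\big).$$

*The implied constants are absolute.*

*(b) Let $w_t\le c|V_t|^\alpha$ for all $t$, with $1/2\le\alpha\le1$. Then an $\varepsilon$-diagonalization, with $X$ in product form, can be computed in*

$$O\big(n^{3\alpha}L\,\varepsilon^{-3}\log^2(2/\varepsilon)\big)$$

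*operations. The implied constant depends only on $c$.*

*Proof* (a) We replace each maximal subtree with at most $w$ variables by a single leaf. The tree remains balanced, and $w_t\le2w$. We say that $t$ has *class* $k$ if $k\ge0$ is the least integer such that $|V_t|\le(3/2)^kw$.

The nodes of class $0$ are leaves. Since the tree is balanced, a path from the root meets each class at most twice. Hence the sizes $|V_t|$ in one class sum to at most $2n$, and class $k\ge1$ has at most $3(2/3)^kn/w$ nodes.

To the nodes of class $k$ we assign the tolerance

$$\delta^{(k)}=\frac{\varepsilon}{40\,\omega_k},\qquad\omega_k=\max\{\ell,k^2/\ell\}.$$

Since

$$\sum_{k\ge0}\frac1{\omega_k}\le\frac{\ell+1}{\ell}+\ell\sum_{k>\ell}\frac1{k^2}\le3,$$

condition (3.15) holds.

The tolerance of a child is not smaller than that of its parent. Thus (3.16) gives $n_t=O(wL/\delta^{(k)})$ in class $k$. Recalling that $n_t\le|V_t|$, we get

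$$\nu_k:=\sum_{t\text{ of class }k}n_t=O\Big(n\min\big\{1,(2/3)^kL/\delta^{(k)}\big\}\Big). \tag{3.17}$$

Set $\rho_k=w\log(1/\delta^{(k)})/\delta^{(k)}$. In class $k$ we have $R_t=O(\rho_k)$. Since $\omega_k\ge k$, we also have $\log(1+n_t)=O(\rho_k)$. By Proposition 3.4, the decomposition costs $O(\sum_k\nu_k\rho_k^2)$, while storage and products cost $O(\sum_k\nu_k\rho_k)$. Let $\Gamma=\ell\varepsilon^{-1}\log(2\ell/\varepsilon)$. We distinguish two ranges of $k$.

- For $k\le3\ell$ we have $\omega_k\le9\ell$, so that $\rho_k=O(w\Gamma)$ and $\nu_k=O(n)$. These classes contribute $O(nw^2\ell\Gamma^2)$ and $O(nw\ell\Gamma)$ to the two sums.
- Let $k>3\ell$. If $n\le L$, then $(3/2)^{3\ell}\ge e^\ell\ge n$, and class $k$ is empty. Otherwise $L/\varepsilon\le e^\ell\le e^{k/3}$, and (3.17) gives $\nu_k=O(nk^2\chi^k)$ with $\chi=\frac23e^{1/3}<1$. Moreover $\rho_k=O(k^3w\Gamma)$. These classes contribute $O(nw^2\Gamma^2)$ and $O(nw\Gamma)$.

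This proves (a).

(b) Now we say that $t$ has class $k\ge0$ if $(2/3)^{k+1}n<|V_t|\le(2/3)^kn$. Again a path meets each class at most twice, so that class $k$ has at most $3(3/2)^k$ nodes. The tolerances

$$\delta^{(k)}=\frac{\varepsilon}{20(k+1)^2}$$

satisfy (3.15).

Set $\phi_k=n^\alpha(2/3)^{\alpha k}$. In class $k$, both $w_t$ and $\log(1+n_t)$ are $O(\phi_k)$. A child has class $k'\ge k$, and $k'+1\le(k+1)(k'-k+1)$. Hence $\phi_{k'}/\delta^{(k')}=O(\phi_k/\delta^{(k)})$, and (3.16) gives $n_t=O(\phi_kL/\delta^{(k)})$. By Proposition 3.4, the total cost is at most a constant times

$$\sum_{k\ge0}\Big(\frac32\Big)^k\,\frac{\phi_k^3\,L\,\log^2(1/\delta^{(k)})}{(\delta^{(k)})^3}.$$

Since $3\alpha-1\ge1/2$, this sum is $O(n^{3\alpha}L\varepsilon^{-3}\log^2(2/\varepsilon))$. ∎

In part (a), the value $\ell=1+\lceil\log(n/\varepsilon)\rceil$ is admissible for every matrix, and gives bounds independent of $\kappa$. No knowledge of $\kappa$ is needed to attain the bounds for the smallest admissible $\ell$ either. Indeed, the scheme is correct for any integer $\ell\ge1$. We can therefore try $\ell=1,2,4,\dots$, abandoning a run as soon as it exceeds one of the two bounds.

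### 3.5 How the decomposition provides search directions

Let $A=XDX^T$ with $D=\operatorname{diag}(d_i)$, and let $z_1,\dots,z_n$ be the columns of $X^{-T}$. These vectors are $A$-conjugate, with $z_i^TAz_i=d_i$. For $\nu\ge0$ such that $A_\nu=|A|+\nu I$ is nonsingular, we define

$$p(\nu)=-X^{-T}(|D|+\nu I)^{-1}X^{-1}g=-\sum_{i=1}^n\frac{g^Tz_i}{|d_i|+\nu}\,z_i. \tag{3.18}$$

Computing $p(\nu)$ takes two products with $X$. If $A$ is nonsingular, $p(0)$ is obtained from the solution of (1.1) by reversing its uphill terms, as in [6]. It is exactly Newton's direction when $A\succ0$. We write $\|p\|_\nu=(p^TA_\nu p)^{1/2}$.

**Proposition 3.6** *Let $A=XDX^T$ be an $\varepsilon$-diagonalization, with $d_1\le\dots\le d_n$.*

*(i) For every $i$ we have $\lambda_i(A)=\theta_id_i$, with $e^{-2\varepsilon}\le\theta_i\le e^{2\varepsilon}$.*

*(ii) For every $\nu\ge0$,*

$$e^{-2\varepsilon}A_\nu\preceq X(|D|+\nu I)X^T\preceq e^{2\varepsilon}A_\nu. \tag{3.19}$$

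*If $A_\nu$ is nonsingular and $p^*=-A_\nu^{-1}g$, then $\|p(\nu)-p^*\|_\nu\le(e^{2\varepsilon}-1)\|p^*\|_\nu$.*

*(iii) If $\lambda_1(A)<0$, then $z_1^TAz_1\le e^{-4\varepsilon}\lambda_1(A)\|z_1\|^2$.*

*(iv) Let $q(s)=g^Ts+\frac12s^TAs$ and $\Delta>0$. Let $y$ minimize the diagonal model $(X^{-1}g)^Ty+\frac12y^TDy$ subject to $\|y\|\le e^{-\varepsilon}\Delta$. Then $s=X^{-T}y$ satisfies*

$$\|s\|\le\Delta,\qquad q(s)\le e^{-4\varepsilon}\min_{\|s'\|\le\Delta}q(s').$$

*Proof* Item (i) is Ostrowski's theorem. Relation (3.19) follows from Proposition 2.2 and from $e^{-2\varepsilon}I\preceq XX^T\preceq e^{2\varepsilon}I$. If $M_\nu$ denotes the middle matrix in (3.19), the eigenvalues of $A_\nu^{1/2}M_\nu^{-1}A_\nu^{1/2}$ lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. This gives the error bound in (ii).

For (iii), we have $z_1^TAz_1=d_1\le e^{-2\varepsilon}\lambda_1(A)<0$ and $\|z_1\|^2\le e^{2\varepsilon}$.

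For (iv), we have $\|s\|\le e^\varepsilon\|y\|\le\Delta$. Let $s^*$ minimize $q$ on the ball of radius $\Delta$. Then $g^Ts^*\le0$, since otherwise $-s^*$ would be better. With $\tau=e^{-2\varepsilon}$, the vector $\tau X^Ts^*$ is feasible for the diagonal problem. Therefore $q(s)\le q(\tau s^*)\le\tau^2q(s^*)$. ∎

In particular, let the iterates $x_h$ lie in a compact set, with $g\ne0$, and choose $p_h=p(\|g\|)$. By (3.19),

$$\|p_h\|\le e^{2\varepsilon},\qquad g^Tp_h\le-\frac{e^{-2\varepsilon}}{\|A\|+\|g\|}\,\|g\|^2.$$

Since $\|A\|$ and $\|g\|$ are bounded, these directions are gradient-related in the sense of [6, Definition 1.1]. This also holds when the Hessian matrices are singular.

## 4 A lower bound for pivoting in the natural order

One may ask whether a better pivoting test could give (3.19), at least with some constant, for the Bunch and Kaufman factors of a tridiagonal matrix. The next result shows that it cannot.

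**Proposition 4.1** *For every integer $r\ge1$ and every $K\ge1$, there is a nonsingular symmetric tridiagonal matrix $T$ of order $4r+2$, with $\kappa(T)\le K$ and the following property. Let $M$ be symmetric, and let the block which couples its first $2r+1$ variables to the others have rank at most $r$. If $c^{-1}|T|\preceq M\preceq c|T|$ for some $c>0$, then*

$$c\ge\tfrac17K^{1/(4r+2)}.$$

*Proof* Set $\rho=(9/(4K))^{1/(4r+2)}$. Since $6(9/4)^{1/6}<7$, it suffices to prove that $c\ge1/(6\rho)$. We always have $c\ge1$, so that for $\rho>1/2$ we can take $T=I$. Assume then $\theta=2\rho\le1$.

Let $B(\alpha)$ be the symmetric tridiagonal matrix of order $2r+1$ with diagonal $(\alpha,0,\dots,0)$ and off-diagonal entries $\rho^{2i-1}$, $1\le i\le2r$. We use $\alpha\in\{\theta,\theta^{-1}\}$. Elimination in the natural order gives $B(\alpha)=SDS^T$, where $S$ is unit lower bidiagonal with subdiagonal entries $s_i$, and

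$$|d_i|=\begin{cases}\rho^{2i-2}\alpha&i\text{ odd},\\\rho^{2i-2}/\alpha&i\text{ even},\end{cases}\qquad|s_i|\le\frac\rho\theta=\frac12,\qquad|d_i|s_i^2=|d_{i+1}|.$$

The singular values of $S$ lie in $[1/2,3/2]$. If $x$ is supported on the $r+1$ odd indices, then

$$x^TS|D|S^Tx=\alpha\Big(x_1^2+2\sum_{i\ge3}\rho^{2i-2}x_i^2\Big).$$

Set $B_+=B(\theta^{-1})$ and $B_-=B(\theta)$. Applying Proposition 2.2 to both matrices, for any such $x$ we get

$$x^T|B_+|x\ge\frac1{9\theta^2}\,x^T|B_-|x. \tag{4.1}$$

Now define

$$T=\frac12\begin{pmatrix}B_++B_-&B_+-B_-\\B_+-B_-&B_++B_-\end{pmatrix}.$$

Since $B_+-B_-$ is a multiple of $e_1e_1^T$, this matrix becomes tridiagonal when the order of its first $2r+1$ variables is reversed. The reversal does not affect the statement. The matrix $T$ acts as $B_\pm$ on the vectors $(x,\pm x)$. Hence Ostrowski's theorem gives

$$\kappa(T)\le9\theta^{-2}\rho^{-4r}=K.$$

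By the rank assumption, the off-diagonal block of $M$ annihilates some $x\ne0$ supported on the odd indices. The quadratic form of $M$ then has the same value at $(x,x)$ and at $(x,-x)$. It follows that

$$c^{-1}x^T|B_+|x\le c\,x^T|B_-|x.$$

Together with (4.1), this yields $c\ge1/(3\theta)=1/(6\rho)$. ∎

Suppose a tridiagonal matrix is factorized as $SBS^T$ without interchanges, using $1\times1$ and $2\times2$ pivots. Then $S|B|S^T$ is pentadiagonal, so that Proposition 4.1 applies with $r=2$. Whatever the pivoting test, the worst-case loss with respect to $|T|$ grows at least as a power of the condition number.

The proposition also covers any $M=WW^T$ in which at most $r$ columns of $W$ meet both halves of the indices. It covers any rational function of $T$ of degree at most $r$ as well, because $T$ is a rank-one modification of a block diagonal matrix, and such a modification changes a rational function of degree $r$ by rank at most $r$ [2]. In both cases, a constant loss requires $r=\Omega(\log\kappa)$ in the worst case. The scheme of Sect. 3 can produce off-diagonal blocks of such rank, but it represents them implicitly through the recurrences (3.14).

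## 5 Conclusions

We have shown that a symmetric matrix with small balanced separators admits an exact diagonal decomposition with a nearly orthogonal factor, which can be computed cheaply in exact arithmetic. For a tree of width $w$ and a fixed tolerance, the cost exceeds the Cholesky bound $O(nw^2)$ only by a polynomial in $\min\{\log n,\log\log\kappa\}$. With these factors, reversing the uphill terms of Newton's direction approximates $-|A|^{-1}g$ in the norm induced by $|A|$, with a relative error independent of dimension and conditioning. The same factors give negative curvature directions and trust-region steps of nearly optimal quality.

Our analysis does not cover rounding errors, and we report no numerical experiments. The constants have not been optimized, and the polynomial dependence on $1/\varepsilon$ makes the bounds most relevant for the moderate tolerances which suffice for search directions. The decomposition applies to the tridiagonal and block tridiagonal matrices of the Lanczos process, but it does not retain the short recurrences of SYMMBK. It remains open whether the factor $L$ in Theorem 3.5(b) can be replaced by a polynomial in $\log L$, as in part (a).
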